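\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Sharp Noise Bounds and a Critical Delay Speed for Besicovitch Pseudo Almost Periodic Solutions of Noise-Coupled Neural Networks with a Common Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Li, Cao and Li recently obtained Besicovitch pseudo almost periodic solutions in distribution for stochastic neural networks with small weights and with delays satisfying $\dot r\le v<1$. We study how far their restriction on the noise can be relaxed. Consider $n$ neurons coupled only through the noise, with one common bounded delay, which for $n\ge2$ is at least half the relaxation time. Normalize the noise intensity $\Theta$ so that the mean square criterion reads $\Theta<1$. Let $\Theta^*(n,v)$ be the best bound on $\Theta$ that guarantees such a solution, bounded and exponentially stable in first mean. We prove that $\Theta^*(n,v)=1$ if $v>2-\sqrt2$ or $v\ge10^4n^{-2}$. In these cases, for each $\Theta>1$, a linear network with constant coefficients and a smooth periodic delay has no adapted solution on the whole line. In contrast, $\Theta^*(n,v)-1$ is positive and of exact order $n^{-2}$ if $v\le c_0n^{-2}$, where $c_0>0$ is an absolute constant. Thus there is a critical delay speed, of exact order $n^{-2}$, above which the mean square criterion cannot be improved even for solutions in distribution.
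\end{abstract}

\section{Introduction}

The almost periodic functions of Bohr \cite{bo} and Besicovitch \cite{be}, and their perturbations by terms that are negligible with respect to a measure (see \cite{bce}), describe forcing that recurs without being periodic. For stochastic differential equations, it is usually the law of the solution that inherits the recurrence \cite{kmr,lw}. Li, Cao and Li \cite{src} introduced Besicovitch pseudo almost periodic processes in distribution and found solutions of this kind for delayed stochastic neural networks (NNs). Related classes are treated in \cite{ckv,lc}.

The conclusion of \cite{src} concerns laws, but its hypotheses come from a contraction in $p$-th mean with $p\ge2$. Take a single neuron
\[
\mathrm{d}x=(-kx+I(t))\dd t+U\delta(x(t-r(t)))\dd w ,
\]
where $\delta$ has Lipschitz constant $L$ and $\dot r\le v<1$, and put $\Theta=U^2L^2/(2k)$. For $p=2$, condition $(H_6)$ of \cite{src} reads
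\[
\Theta<\tfrac1{22}(1-v)e^{-2k\sup r}.
\]
It is natural to ask what the right bound is, and whether it really depends on $v$.

On the one hand, the mean square theory is well understood. Arguments of Halanay--Razumikhin type \cite{ha,mao} give stability for $\Theta<1$ and every bounded delay. Exact mean square criteria for autonomous linear equations are due to Appleby, Mao and Riedle \cite{amr} and to Appleby and Tai \cite{at}. On the other hand, second moments may diverge while the laws behave well, so these criteria do not limit a theorem about distributions. Almost sure growth rates for equations with delayed noise were estimated by Mohammed and Scheutzow \cite{ms}, and noise can even stabilize when the delay is short \cite{am}. For unbounded proportional delays, Appleby and Buckwar \cite{ab} derived almost sure upper bounds from moment bounds. We know of no earlier result showing that the mean square bound is optimal in distribution for a scalar equation with one bounded delay, or that its optimality depends on $v$.

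Motivated by this gap, we study the best bound $\Theta^*(n,v)$ that guarantees a Besicovitch pseudo almost periodic solution in distribution which is bounded and exponentially stable in first mean. The networks have $n$ neurons, no drift weights and a common delay with $\dot r\le v$. For $n\ge2$ the delay is at least half the relaxation time. We prove, with absolute constants $c_0,C_0>0$, that
\begin{align*}
&1\le\Theta^*(n,v)\le1+C_0n^{-2}&&\text{for all }0<v<1,\\
&\Theta^*(n,v)=1&&\text{if }v>2-\sqrt2\ \text{ or }\ v\ge10^4n^{-2},\\
&\Theta^*(n,v)\ge1+c_0n^{-2}&&\text{if }v\le c_0n^{-2}.
\end{align*}
The inequality $\Theta^*\ge1$ follows from standard methods, and the other three assertions are the main results. The examples behind the upper bounds have no solution on $\R$ at all, so weakening the notion of almost periodicity does not avoid them. As in \cite{src}, the restriction on $\dot r$ is one-sided, and the examples use this.

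The proofs adapt ideas from multiplicative cascades and directed polymers. A growing delay stretches the past of the solution, and repeated stretching resembles the cascades of Kahane and Peyri\`ere \cite{kp}. We control it by a second moment computation in the spirit of Bolthausen \cite{bol} and a restart argument similar to that of Junk \cite{ju}. A slow delay behaves like a polymer in dimension $1+1$. There, overlap estimates and fractional moments separate the typical growth from the mean growth \cite{csy,cv}, and the gap at inverse temperature $\beta$ has order $\beta^4$ (see Lacoin \cite{la}). This suggested the exponent $-2$, with $\beta^2$ of order $1/n$. No theorem about cascades or polymers is used below.

Section 2 contains the tools and the model. Section 3 reduces pseudo almost periodicity in distribution to stability in first mean. Section 4 proves the existence theorems. Section 5 constructs the example and collects the bounds, and Section 6 concludes.

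\section{Preliminaries and model description}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. The letter $C$ denotes absolute constants, and $C'$ denotes constants that may depend on the network. Both may change from line to line.

For $p\ge1$ let $\|f\|_{B^p}^p=\limsup_{l\to\infty}\frac1{2l}\int_{-l}^l|f|^p\dd t$. Following \cite{src}, $f\in B^p_{AP}$ means that $\|f\|_{B^p}<\infty$, that $\|f(\cdot+\tau)-f\|_{B^p}\to0$ as $\tau\to0$, and that $\{\tau:\|f(\cdot+\tau)-f\|_{B^p}<\eps\}$ is relatively dense for each $\eps>0$.

Fix locally finite positive measures $\mu,\nu$ on $\R$ of infinite mass such that:
\begin{itemize}
\item[$(A_1)$] $\limsup_{h\to\infty}\mu([-h,h])/\nu([-h,h])<\infty$.
\item[$(A_2)$] For each $u\in\R$ there are a constant $C_u$ and a bounded interval such that $\mu(A+u)\le C_u\mu(A)$ and $\nu(A+u)\le C_u\nu(A)$ for all measurable sets $A$ disjoint from that interval.
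\end{itemize}
These are the assumptions of \cite{src}, with $(A_2)$ imposed on both measures. We write $f\in\mathcal O^p$ if $\nu([-h,h])^{-1}\int_{-h}^h|f|^p\dd\mu\to0$ as $h\to\infty$.

\begin{lemma}\label{lem:O}
If $f\in\mathcal O^p$ is bounded, then every translate of $f$ belongs to $\mathcal O^1$.
\end{lemma}
\begin{proof}
The H\"older inequality and $(A_1)$ give $f\in\mathcal O^1$. By $(A_2)$, after enlarging $C_u$, for large $h$ and $h'=h+|u|$ we have
\[
\int_{-h}^h|f(t-u)|\dd\mu(t)\le C_u+C_u\int_{-h'}^{h'}|f|\dd\mu,\qquad \nu([-h',h'])\le C_u\nu([-h,h]).\qedhere
\]
\end{proof}

Let $d_{BL}(X,Y)$ be the bounded Lipschitz distance between the laws of $X$ and $Y$. It satisfies $d_{BL}(X,Y)\le\min\{2,E|X-Y|\}$.

\begin{definition}[\cite{src}, with exponent one]
A process is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution if it is a sum $X_1+X_2$ of processes with finite first moments such that $d_{BL}(X_2(\cdot),0)\in\mathcal O^1$ and, for each $\eps>0$, the set of $\tau$ with $\|d_{BL}(X_1(\cdot+\tau),X_1(\cdot))\|_{B^1}<\eps$ is relatively dense.
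\end{definition}

Since $d_{BL}$ is bounded, the two averaged conditions then hold with every exponent $p\ge1$.

\begin{lemma}[Lenglart; {\cite[Proposition IV.4.7]{ry}}]\label{lem:len}
Let $X,F$ be continuous, adapted, nondecreasing processes starting from $0$. If $EX_\tau\le EF_\tau$ for all bounded stopping times $\tau$, then $EX_\infty^{1/2}\le3EF_\infty^{1/2}$.
\end{lemma}

\begin{lemma}[Anderson \cite{an}]\label{lem:and}
If $g$ is a centered Gaussian vector in $\R^d$ and $A$ is closed, convex and symmetric, then $P(g+h\in A)\le P(g\in A)$ for all $h\in\R^d$.
\end{lemma}

\begin{lemma}[Halanay inequality, cf.\ \cite{ha}]\label{lem:hal}
Let $m_1,\dots,m_n\ge0$ be bounded on $[s-\rho,s]$ and locally absolutely continuous on $[s,\infty)$. Put $\bar m(t)=\max_j\sup_{[t-\rho,t]}m_j$. Suppose that $m_i'\le a_i(-m_i+q\bar m)$, where $a_i>0$ and $0\le q<1$. Then $m_i(t)\le\bar m(s)e^{-\lambda(t-s)}$ for $t\ge s$, provided that $0<\lambda<(1-qe^{\lambda\rho})\min_ia_i$.
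\end{lemma}
\begin{proof}
Let $M>\bar m(s)$. Up to the first time at which some $m_i$ reaches $Me^{-\lambda(t-s)}$, we have $m_i'\le-a_im_i+(a_i-\lambda)Me^{-\lambda(t-s)}$. Integration shows that there is no such time.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g\ne0$ be a centered Gaussian vector in a separable Hilbert space, and let $X=\|g\|^2/E\|g\|^2$. Then
\[
-E\log X\le\Var X\le2,\qquad P(X\le a)\le2\sqrt a,\qquad E\log^2X\le C.
\]
\end{lemma}
\begin{proof}
Write $X=\sum\lambda_ig_i^2$ with independent standard normal $g_i$, $\lambda_i\ge0$ and $\sum\lambda_i=1$. Then $\varsigma:=\Var X=2\sum\lambda_i^2\le2$. By the Jensen inequality,
\[
-\log Ee^{-tX}=\sum_i\lambda_i\int_0^t\frac{\mathrm{d}y}{1+2y\lambda_i}\ge\int_0^t\frac{\mathrm{d}y}{1+y\varsigma}=\frac{\log(1+t\varsigma)}{\varsigma}.
\]
So the Laplace transform of $X$ is at most that of a gamma variable with mean $1$ and shape $1/\varsigma$. The formula $\log x=\int_0^\infty(e^{-t}-e^{-tx})t^{-1}\dd t$ gives $E\log X\ge\log\varsigma+\Psi(1/\varsigma)\ge-\varsigma$, because the digamma function satisfies $\Psi(a)\ge\log a-1/a$. Also $P(X\le a)\le eEe^{-X/a}\le e(1+2/a)^{-1/2}\le2\sqrt a$. This and $EX=1$ imply the last bound.
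\end{proof}

We consider the network of \cite{src}:
\begin{align}\label{net}
\mathrm{d}x_i(t)={}&\Big[-k_i(t)x_i(t)+\sum_{j=1}^nc_{ij}(t)f_j(x_j(t))+\sum_{j=1}^nd_{ij}(t)g_j(x_j(t-\eta_{ij}(t)))+I_i(t)\Big]\dd t\nonumber\\
&+\sum_{j=1}^nU_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))\dd w_j(t),\qquad i=1,\dots,n.
\end{align}
Here $w$ is a two-sided standard Brownian motion whose increments after time $t$ are independent of $\F_t$. Solutions are continuous and adapted. A solution on all of $\R$ is called \emph{entire}. We assume:
\begin{itemize}
\item[$(H_1)$] The delays are nonnegative and Bohr almost periodic. For some $p\ge1$, each of $k_i,c_{ij},d_{ij},U_{ij},I_i$ is a sum of two bounded Borel functions, one in $B^p_{AP}$ and one in $\mathcal O^p$. The coefficients and their $B^p_{AP}$ components both obey the bounds $k_i\ge k_i^->0$, $|c_{ij}|\le c_{ij}^+$, $|d_{ij}|\le d_{ij}^+$, $|U_{ij}|\le U_{ij}^+$.
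\item[$(H_2)$] The functions $f_j,g_j,\delta_j$ are Lipschitz, with constants $L_j^f,L_j^g,L_j^\delta$.
\end{itemize}
Replacing each coefficient by its $B^p_{AP}$ component gives the \emph{principal part} of \eqref{net}. Fix $\rho>0$ larger than all delays and put $\|x\|_t=\sup_{[t-\rho,t]}|x|$. Finally, set
\[
A_{ij}=c_{ij}^+L_j^f+d_{ij}^+L_j^g,\qquad B_{ij}=(U_{ij}^+L_j^\delta)^2,\qquad k^-=\min_ik_i^-,\qquad\Theta=\frac{\operatorname{spr}(B)}{2k^-},
\]
where $\operatorname{spr}$ is the spectral radius. The relaxation time is $1/k^-$.

\section{Stability in mean and Besicovitch pseudo almost periodicity}

This section shows that a first moment estimate is enough for the conclusion of \cite{src}. The time-shift argument is the usual one \cite{kmr,src}.

\begin{definition}
System \eqref{net} is \emph{stable} if there are $M,\lambda>0$ such that, for all $s\le t$ and any two solutions $x,x^*$ with initial time $s$,
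\begin{equation}\label{S}
E\|x-x^*\|_t\le Me^{-\lambda(t-s)}E\|x-x^*\|_s.
\end{equation}
It is \emph{regular} if, in addition, it has exactly one entire solution with $\sup_tE\|x\|_t<\infty$, and this solution is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution.
\end{definition}

\begin{theorem}\label{th:transfer}
Assume $(H_1)$ and $(H_2)$. If \eqref{net} and its principal part are stable, then \eqref{net} is regular.
\end{theorem}
\begin{proof}
Let $x^s$ be the solution with initial time $s$ that vanishes up to $s$. For $s-1\le s'\le s$ we have $E\|x^{s'}\|_s\le C'$. Applying \eqref{S} and summing a geometric series, we get $E\|x^{s'}-x^s\|_t\le C'e^{-\lambda(t-s)}$ for all $s'\le s\le t$. Hence $x^s$ converges locally uniformly in mean, as $s\to-\infty$, to an entire solution $x$, and
\begin{equation}\label{memory}
E\|x-x^s\|_t\le C'e^{-\lambda(t-s)}.
\end{equation}
Taking $s=t$ shows that $x$ is bounded in mean. Uniqueness follows from \eqref{S}. The same construction gives a solution $y$ of the principal part. It also applies, with the same constants, to all time translates of the two systems.

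Let $\mathbf a$ be the vector of all coefficients and delays of \eqref{net}, and $\mathbf a^1$ that of the principal part. Let $\mathbf b,\tilde{\mathbf b}$ be any translates of these vectors, with entire solutions $u,\tilde u$ constructed as above. Up to time $t$, the processes $u^{t-T}$ and $\tilde u^{t-T}$ have second moments at most $C_T'$. Their increments over a time $h$ have second moments at most $C_T'h$. Since $\mathbf b,\tilde{\mathbf b}$ are bounded, the It\^o isometry and the Gronwall inequality give
\[
E|u^{t-T}(t)-\tilde u^{t-T}(t)|^2\le C_T'\int_{t-T}^t|\mathbf b-\tilde{\mathbf b}|\dd s .
\]
Together with \eqref{memory}, this shows that for each $\eps>0$ there are $T$ and $C'_\eps$ with
\begin{equation}\label{cont}
E|u(t)-\tilde u(t)|\le\eps+C'_\eps\int_0^T|\mathbf b-\tilde{\mathbf b}|(t-s)\dd s,\qquad t\in\R.
\end{equation}

Take $\mathbf b=\mathbf a^1(\cdot+\tau)$ and $\tilde{\mathbf b}=\mathbf a^1$. Then $u(t)$ has the law of $y(t+\tau)$, so
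\[
\|d_{BL}(y(\cdot+\tau),y(\cdot))\|_{B^1}\le\eps+C'_\eps T\|\mathbf a^1(\cdot+\tau)-\mathbf a^1\|_{B^1}.
\]
By continuity of translation and relative density of almost periods, the translates of each component of $\mathbf a^1$ form a totally bounded set for $\|\cdot\|_{B^1}$. The same is then true of the vector $\mathbf a^1$. A finite net of its translates shows that the last term is below $\eps$ for a relatively dense set of $\tau$.

Finally, take $\mathbf b=\mathbf a$ and $\tilde{\mathbf b}=\mathbf a^1$. Integrate \eqref{cont} against $\mu$ over $[-h,h]$ and divide by $\nu([-h,h])$. By $(A_1)$, Lemma \ref{lem:O} and bounded convergence in $s\in[0,T]$, the upper limit as $h\to\infty$ is at most a fixed multiple of $\eps$. Thus $E|x(\cdot)-y(\cdot)|\in\mathcal O^1$, and $x=y+(x-y)$ is the required decomposition.
\end{proof}

\section{Besicovitch pseudo almost periodic solutions in distribution}

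We use two further hypotheses. The second depends on a number $v\in(0,1)$.
\begin{itemize}
\item[$(H_3)$] There are $\xi_1,\dots,\xi_n>0$ such that $2\xi_i\sum_jA_{ij}\xi_j+\sum_jB_{ij}\xi_j^2<2k_i^-\xi_i^2$ for all $i$.
\item[$(D_v)$] For all $i,j$, $c_{ij}^+=d_{ij}^+=0$ and $r_{ij}=r$, where $r\in C^1$ and $\dot r\le v$. If $n\ge2$, then also $r\ge1/(2k^-)$.
\end{itemize}

\begin{definition}
$\Theta^*(n,v)$ is the supremum of the numbers $\vartheta$ such that every network of $n$ neurons satisfying $(H_1)$, $(H_2)$, $(D_v)$ and $\Theta<\vartheta$ is regular.
\end{definition}

We first record what the mean square method gives.

\begin{theorem}\label{th:sub}
Under $(H_1)$--$(H_3)$, system \eqref{net} is regular. In particular, $\Theta^*(n,v)\ge1$.
\end{theorem}
\begin{proof}
Let $z=x-x^*$ and $m_i(t)=\xi_i^{-2}E[z_i(t)^2\mid\F_s]$. The It\^o formula, the Cauchy--Schwarz inequality and $(H_3)$ give $m_i'\le2k_i^-(-m_i+q\bar m)$ with $q<1$. By Lemma \ref{lem:hal} and the Burkholder--Davis--Gundy (BDG) inequality, $E[\|z\|_t^2\mid\F_s]\le C'e^{-\lambda(t-s)}\|z\|_s^2$. Hence \eqref{net} is stable. So is its principal part, and Theorem \ref{th:transfer} applies. If $A=0$ and $\Theta<1$, then $(H_3)$ holds with $(\xi_i^2)_i=\sum_{l\ge0}(B/2k^-)^l\mathbf 1$, where $\mathbf 1=(1,\dots,1)^{\top}$.
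\end{proof}

To pass $\Theta=1$, we study a linear equation that lies just below the mean square threshold, at a distance of order $\eps$. Mean square estimates bound its response to a forcing by $O(1/\eps)$. We show that, in a suitable first moment norm, the response is only a small fraction of $1/\eps$ when $n^2\eps$ is small. The noise can then be increased beyond the threshold.

For the next two lemmas, let $0<\eps\le1$. Let $r\in C^1$ be bounded and nonnegative, with $\dot r\le v\le\eps/8$, and with $r\ge1$ if $n\ge2$. Put
\[
\theta(t)=t-r(t),\qquad\psi=\theta^{-1},\qquad\kappa=1-v,\qquad\sigma^2=\kappa e^{-\eps}.
\]
Then $\psi(t)\ge t$, $0<\psi'\le1/\kappa\le2$, $\kappa^{-2}\le e^{\eps/2}$ and $\sigma\ge1-\eps$. Fix an initial time $s$. Let $K(t)$ be a bounded deterministic diagonal matrix with entries at least $1/2$. For $t\ge s$, let $G(t):\R^n\to\R^{n\times n}$ be a progressively measurable linear map such that $|G(t)[y]|\le|y|$ and $G(t)$ is $\F_{\max\{s,\theta(t)\}}$-measurable. Consider
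\begin{equation}\label{lin}
\mathrm{d}u=-K(t)u\dd t+G(t)\big[\sigma u(\theta(t))+f(\theta(t))\big]\dd w .
\end{equation}

\begin{lemma}\label{lem:L4}
Let $u$ solve \eqref{lin} with $f=0$ from a time $T\ge s$ on, and suppose that $|u(T)|^2+\int_{\theta(T)}^T|u|^2\le1$. Then
\[
E\big[\|u\|_{L^4[T,\infty)}\mid\F_T\big]\le Cn^{1/4}.
\]
\end{lemma}
\begin{proof}
We work conditionally on $\F_T$. Put
\[
\Sigma(t)=\sigma G(t)[u(\theta(t))],\qquad Z_t=|u(t)|^2+\int_{\theta(t)}^t|u|^2 .
\]
Since $2\langle u,Ku\rangle\ge|u|^2$ and $|\Sigma|^2\le\kappa|u\circ\theta|^2\le\theta'|u\circ\theta|^2$, the process $Z$ is a nonnegative supermartingale, and $\mathrm{d}\langle Z\rangle=4|\Sigma^\top u|^2\dd t$. For $\lambda>1$, let $\tau$ be the first time at which $Z=\lambda$. The maximal inequality and the It\^o formula for $(\lambda-Z)^2$ give
\begin{equation}\label{qv}
P(\tau<\infty)\le\frac1\lambda,\qquad4E\int_T^\tau|\Sigma^\top u|^2\dd t\le\lambda^2-(\lambda-1)^2\le2\lambda .
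\end{equation}
We claim that
\begin{equation}\label{four}
E\int_T^\tau|u|^4\dd t\le Cn\lambda .
\end{equation}
For $n=1$, the drift of $u^4$ is at most $-2u^4+6\Sigma^2u^2$, so \eqref{four} follows from \eqref{qv}.

Let $n\ge2$ and $s_m=T+m$. Since $r\ge1$, the restriction of $\Sigma$ to $[s_m,s_{m+1}]$ is $\F_{s_m}$-measurable. On this interval, $u(t)=e^{-\int_{s_m}^tK}u(s_m)+g_m(t)$, where $g_m(t)$ is centered Gaussian given $\F_{s_m}$. Its covariance $\Gamma$ satisfies $\Gamma(s_m)=0$ and $\Gamma'=-K\Gamma-\Gamma K+\Sigma\Sigma^\top$. Therefore
\[
(\tr\Gamma^2)'\le2\tr(\Sigma^\top\Gamma\Sigma)\le2E[|\Sigma^\top u|^2\mid\F_{s_m}].
\]
Since $(\tr\Gamma)^2\le n\tr\Gamma^2$, we get
\[
E[|g_m(t)|^4\mid\F_{s_m}]=(\tr\Gamma)^2+2\tr\Gamma^2\le6nE\Big[\int_{s_m}^{s_{m+1}}|\Sigma^\top u|^2\,\Big|\,\F_{s_m}\Big].
\]
Moreover, $|u(s_{m+1})|\le e^{-1/2}|u(s_m)|+|g_m(s_{m+1})|$. The Young convolution inequality yields
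\[
\int_T^\tau|u|^4\le C+C\sum_{m:\,s_m<\tau}\Big(|g_m(s_{m+1})|^4+\int_{s_m}^{s_{m+1}}|g_m|^4\Big).
\]
As $\{s_m<\tau\}\in\F_{s_m}$, it follows that $E\int_T^\tau|u|^4\le C+CnE\int_T^{\tau+1}|\Sigma^\top u|^2$.

It remains to bound the integral over $[\tau,\tau+1]$ when $\tau<\infty$. There $|\Sigma|^2$ is bounded by the $\F_\tau$-measurable function $\kappa|u\circ\theta|^2$, whose integral is at most $Z_\tau=\lambda$. Also $E[|u(\tau+t)|^2\mid\F_\tau]\le\lambda$. So this interval contributes at most $\lambda^2P(\tau<\infty)\le\lambda$, and \eqref{four} follows.

By \eqref{qv} and \eqref{four}, $P(\int_T^\infty|u|^4>n\lambda^2)\le C/\lambda$. Equivalently, $P(\|u\|_{L^4}>n^{1/4}y)\le Cy^{-2}$ for $y>1$. Integration in $y$ completes the proof.
\end{proof}

Put $\ell=\eps^{-1/2}$ and divide $[s,\infty)$ into \emph{blocks} $J=[t_j,t_{j+1})$, where
\[
t_0=s,\qquad t_{j+1}=\min\{t_j+\ell,\ \psi(t_j)+1\}.
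\]
Each block has length between $1$ and $\ell$. Call it \emph{long} if its length is $\ell$, and \emph{short} otherwise. A short block that starts after $t$ ends after $\psi(t)$. Hence
\begin{equation}\label{short}
\text{at most one short block has its right endpoint in }(t,\psi(t)].
\end{equation}
Define $\mathcal N(f)=\sum_JE\|f\|_{L^2(J)}$. For progressively measurable $f$ vanishing before $s$, let $\mathcal Rf$ be the solution of \eqref{lin} that vanishes up to time $s$.

\begin{lemma}\label{lem:res}
$\mathcal N(\mathcal Rf)\le C\eps^{-1}(n\sqrt\eps)^{1/16}\mathcal N(f)$.
\end{lemma}
\begin{proof}
By linearity and the triangle inequality, we may assume that $f$ is supported in one block $[a,b)$. Put $u=\mathcal Rf$, $a'=\psi(a)$ and $T=\psi(b)$. Then $T-a'\le2\ell$ and $T\le\psi(a')+2$.

\emph{Step 1: up to time $T$.} The process $u$ vanishes up to $a'$, so $u(\theta(t))=0$ for $t\le T-2$. Let $X_t=\sup_{t'\le t}|u(t')|^2+\int_{-\infty}^t|u|^2$. For $t\le T$ and stopping times $\tau\le T$, the It\^o formula for $|u|^2$ and the BDG inequality give, after localization,
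\[
EX_{t\wedge\tau}\le CE\int_{-\infty}^\tau|f\circ\theta|^2+C\int_{T-2}^{\max\{t,T-2\}}EX_{t'\wedge\tau}\dd t' .
\]
The Gronwall inequality removes the last term. Lemma \ref{lem:len} then gives $EX_T^{1/2}\le C\mathcal N(f)$. By \eqref{short} and the two bounds on $T$, the interval $[a',T]$ meets at most $C$ blocks. It therefore contributes at most $C\mathcal N(f)$ to $\mathcal N(u)$.

After $T$ the forcing vanishes. From now on we condition on $\F_T$ and, by homogeneity, assume $|u(T)|^2+\int_{a'}^T|u|^2=1$. Put $\beta_J=E\|u\|_{L^2(J\cap[T,\infty))}$. Since $\eps^{-1}(n\sqrt\eps)^{1/16}\ge1$, it suffices to prove
\begin{equation}\label{goal}
\sum_J\beta_J\le C\eps^{-1}(n\sqrt\eps)^{1/16}.
\end{equation}

\emph{Step 2: a Markov chain bound.} For $t\ge T$, the function $m(t)=E|u(t)|^2$ satisfies $m'\le-m+\sigma^2m\circ\theta$. Integrating, and using $\sigma^2\psi'\le e^{-\eps}$, we obtain for all real $t$
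\[
m(t)\le m_0(t)+e^{-\eps}\int_{\{y:\,\psi(y)\le t\}}e^{-(t-\psi(y))}m(y)\dd y .
\]
Here $m_0$ is the probability density equal to $|u(t)|^2$ for $t<T$ and to $|u(T)|^2e^{-(t-T)}$ for $t\ge T$. Let $\zeta_0$ have density $m_0$, and let $\zeta_{j+1}=\psi(\zeta_j)+\mathsf e_{j+1}$, where the $\mathsf e_j$ are independent standard exponential variables. Iterate the inequality. The remainder after $j$ steps has mass at most $e^{-\eps j}\int_{-\infty}^tm$ on $(-\infty,t]$, and so
\[
\beta_J^2\le\gamma_J:=\sum_{j\ge0}e^{-\eps j}P(\zeta_j\in J).
\]

\emph{Step 3: we show that}
\begin{equation}\label{small}
\sum_J\beta_J^{4/5}\le C/\eps .
\end{equation}
We have $\Var\zeta_0\le4\ell^2$. Since $\psi$ is $1/\kappa$-Lipschitz, $\Var\zeta_{j+1}\le\kappa^{-2}\Var\zeta_j+1$. Hence $\Var\zeta_j\le\ell^2e^{\eps j/2}(4+\eps j)$. For fixed $j$ put $D_J=\operatorname{dist}(J,E\zeta_j)/\ell$. The sum of $(1+D_J^2)^{-2/3}$ over long blocks is at most $C$. The H\"older inequality gives
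\[
\sum_{J\text{ long}}P(\zeta_j\in J)^{2/5}\le C\Big(\sum_JP(\zeta_j\in J)(1+D_J^2)\Big)^{2/5}\le Ce^{\eps j/5}(5+\eps j)^{2/5}.
\]
Thus $\sum_{J\text{ long}}\gamma_J^{2/5}\le C\sum_je^{-\eps j/5}(5+\eps j)^{2/5}\le C/\eps$.

List the short blocks meeting $[T,\infty)$ in increasing order as $S_0,S_1,\dots$. Let $\#(t)$ count their right endpoints up to $t$, so that $\#=i$ on $S_i$. Blocks have length at least $1$. Hence \eqref{short} gives
\[
\#(\zeta_0)\le1+(\zeta_0-T)^+,\qquad\#(\zeta_{j+1})\le\#(\zeta_j)+2+\mathsf e_{j+1}.
\]
The variable $(\zeta_0-T)^+$ is stochastically smaller than $\mathsf e_1$, and $Ee^{\eps(2+\mathsf e_1)/8}\le e^{\eps/2}$. Consequently,
\[
\sum_ie^{\eps i/8}\gamma_{S_i}\le\sum_je^{-\eps j}Ee^{\eps\#(\zeta_j)/8}\le\sum_je^{-\eps j}e^{\eps(j+1)/2}\le C/\eps .
\]
By the H\"older inequality, $\sum_i\gamma_{S_i}^{2/5}\le(C/\eps)^{2/5}(\sum_ie^{-\eps i/12})^{3/5}\le C/\eps$. This proves \eqref{small}.

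\emph{Step 4: interpolation.} The Minkowski inequality and Lemma \ref{lem:L4} give
\[
\Big(\sum_J\beta_J^4\Big)^{1/4}\le\ell^{1/4}E\|u\|_{L^4[T,\infty)}\le C(n\ell)^{1/4}.
\]
Therefore
\[
\sum_J\beta_J\le\Big(\sum_J\beta_J^{4/5}\Big)^{15/16}\Big(\sum_J\beta_J^4\Big)^{1/16}\le C\eps^{-15/16}(n\ell)^{1/16},
\]
which is \eqref{goal}.
\end{proof}

\begin{theorem}\label{th:slow}
There is an absolute constant $c_0>0$ with the following property. If $(H_1)$, $(H_2)$ and $(D_v)$ hold, $v\le c_0n^{-2}$ and $\Theta\le1+c_0n^{-2}$, then system \eqref{net} is regular.
\end{theorem}
\begin{proof}
The principal part satisfies the same bounds as \eqref{net}. By Theorem \ref{th:transfer}, it therefore suffices to prove stability. Rescale time so that $k^-=1/2$. This changes neither $\Theta$ nor $v$. Put $\eps=8c_0n^{-2}$, with $c_0\le1/8$ so small that Lemma \ref{lem:res} gives
\begin{equation}\label{half}
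2\eps\,\mathcal N(\mathcal Rf)\le\tfrac12\mathcal N(f).
\end{equation}
Since $\operatorname{spr}(B)<(1+\eps)^2$, there are $\pi_i>0$ with $\sum_i\pi_iB_{ij}\le(1+\eps)^2\pi_j$ for all $j$. Take two solutions with initial time $s$ and $E\|x-x^*\|_s<\infty$, and put $z_i=\sqrt{\pi_i}\,(x_i-x_i^*)$. Then
\begin{gather*}
\mathrm{d}z=-Kz\dd t+(1+\eps)G(t)[z(\theta(t))]\dd w,\\
K=\diag(k_i),\qquad G(t)[y]_{ij}=\frac{\sqrt{\pi_i/\pi_j}}{1+\eps}\,U_{ij}(t)\alpha_j(t)y_j .
\end{gather*}
Here $\alpha_j(t)$ is the difference quotient of $\delta_j$ at $x_j(\theta(t))$ and $x_j^*(\theta(t))$, taken as $0$ when these coincide. This $G$ has the properties required in \eqref{lin}.

Let $z^0$ solve \eqref{lin} with $f=0$, $z^0(s)=z(s)$, and $z^0=(1+\eps)\sigma^{-1}z$ on $[s-\rho,s)$. Since $\sigma<1$, Lemma \ref{lem:hal} applies to $E[|z^0|^2\mid\F_s]$ and gives $\mathcal N(z^0)\le C'E\|z\|_s$. On each interval $[s,t]$,
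\[
z=z^0+(1+\eps-\sigma)\mathcal R(z1_{[s,t]}),\qquad0<1+\eps-\sigma\le2\eps .
\]
The quantity $\mathcal N(z1_{[s,t]})$ is finite, so \eqref{half} bounds it by $2\mathcal N(z^0)$. Letting $t\to\infty$, we get $\mathcal N(z)\le C'E\|z\|_s$.

For $t\ge s+2\rho+1$, integrate the equation from a time in $[t-\rho-1,t-\rho]$, apply the BDG inequality, and average over that time. This gives $E\|z\|_t\le C'E\|z\|_{L^2[t-2\rho-1,t]}$. For smaller $t\ge s$, the usual finite time estimate gives $E\|z\|_t\le C'E\|z\|_s$. Hence
\[
\sup_{t\ge s}E\|z\|_t+\int_s^\infty E\|z\|_t\dd t\le C'E\|z\|_s,
\]
with $C'$ independent of $s$ and of the two solutions. We finish as in Datko's theorem \cite{da}. Applying the bound on the supremum from each time $t'\in[s,t]$, we find
\[
(t-s)E\|z\|_t\le C'\int_s^tE\|z\|_{t'}\dd t'\le(C')^2E\|z\|_s .
\]
Thus $E\|z\|_t$ is at least halved over every interval of length $2(C')^2$, and \eqref{S} follows.
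\end{proof}

\section{An example}

Let $H$ be an orthogonal $n\times n$ matrix with $H_{ij}^2\le2/n$. One may take the Hartley matrix $H_{ij}=n^{-1/2}(\cos\frac{2\pi ij}n+\sin\frac{2\pi ij}n)$, which equals $1$ for $n=1$. Consider
\begin{equation}\label{ex}
\mathrm{d}x_i(t)=\Big(-\frac12x_i(t)+1\Big)\dd t+\sqrt\Theta\sum_{j=1}^nH_{ij}\,x_j(t-r(t))\dd w_j(t),\qquad i=1,\dots,n.
\end{equation}
The matrix $(H_{ij}^2)$ is stochastic, so $\Theta$ has the meaning given to it in Section 2.

We choose a delay that stretches a piece of the past $N$ times in succession and then compresses it to its original length. The stretching spreads the signal over many nearly independent pieces of noise, and the compression averages them. The logarithmic cost of one cycle will be smaller than the gain $N\log\Theta$.

Fix $v\in(0,1)$ and an integer $N\ge1$. Put $\kappa=1-v$, $R=\log(2N+2)$, and
\[
L_0=1+R,\qquad L_m=L_{m-1}/\kappa+R,\quad\kappa_m=\kappa\quad(1\le m\le N),\qquad\kappa_0=L_N .
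\]
Extend both sequences to $\mathbb Z$ with period $N+1$. Then
\begin{equation}\label{len}
L_m=L_{m-1}/\kappa_m+R\quad(m\in\mathbb Z),\qquad\kappa_1\cdots\kappa_{N+1}=\kappa^NL_N\le1+(N+1)R .
\end{equation}
Choose $\varphi_m\in C_c^\infty(\R)$, periodically in $m$, with $\varphi_m(t)=(1-\kappa_m)t$ on $[0,L_m]$ and $\varphi_m'\le v$ everywhere. This is possible because $1-\kappa_m\le v$ and $v>0$. Define
\begin{equation}\label{delay}
r(t)=D+\sum_{m\in\mathbb Z}\varphi_m(t-mD).
\end{equation}
Take $D$ so large that the summands have disjoint supports, $r\ge1$, and $D>\max_m\{L_m,\kappa_mL_m\}$. Then $r$ is smooth, has period $\varpi=(N+1)D$, and satisfies $\dot r\le v$. For $0\le t\le L_m$, the delayed argument at time $mD+t$ is $(m-1)D+\kappa_mt$.

In this section $\|\cdot\|$ is the $L^2$ norm, and functions on $[0,L_m]$ are extended by zero. For $y\in L^2([0,L_{m-1}],\R^n)$, define
\[
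(T_my)(t)=\sqrt\Theta\int_0^te^{-(t-s)/2}H\diag(y(\kappa_ms))\dd w(mD+s),\qquad0\le t\le L_m .
\]
Different $T_m$ use disjoint pieces of the noise. Starting from a nonzero $Y_l$, consider the Markov chain $Y_m=T_mY_{m-1}$. Put
\[
X_m=\frac{\|Y_m\|^2}{E[\|Y_m\|^2\mid Y_{m-1}]},\qquad W_{l,m}=X_{l+1}\cdots X_m .
\]
Then $W_{l,m}$ is a martingale in $m$, and Lemma \ref{lem:gauss} applies conditionally to each $X_m$. By the It\^o isometry and \eqref{len},
\begin{equation}\label{step}
\|Y_m\|^2=\alpha_m\frac{\Theta}{\kappa_m}X_m\|Y_{m-1}\|^2,\qquad1-e^{-R}\le\alpha_m\le1,
\end{equation}
where $\alpha_m$ is a function of $Y_{m-1}$. A product of at most $N+1$ factors $\alpha_m$ is at least $1/2$.

\begin{lemma}\label{lem:var}
Let $0\le l\le m\le N$, and let $Y_l\ne0$ be deterministic.
\begin{itemize}
\item[(a)] If $n=1$ and $v>2-\sqrt2$, then $\Var W_{l,m}$ is bounded by a constant depending only on $v$.
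\item[(b)] If $v\ge10^4n^{-2}$ or $m-l\le(n/48)^2$, then $\Var W_{l,m}\le20$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar Y_i=(\kappa/\Theta)^{i/2}Y_{l+i}/\|Y_l\|$ and $\varrho_i(t)=|\bar Y_i(t)|^2$. Let
\[
(\mathsf Qf)(t)=\int_0^te^{-(t-s)}\kappa f(\kappa s)\dd s .
\]
This operator transports densities under $t\mapsto t/\kappa+\mathsf e$, with $\mathsf e$ standard exponential, and it is a contraction in $L^2$. Denote the coordinates of $\bar Y_i$ by $\bar Y_{i,j}$, and set
\[
V_{i,j}=\mathsf Q(\bar Y_{i,j}^2),\qquad\Delta_i=4\sum_jE\|V_{i,j}\|^2,\qquad S=\sum_{i<m-l}\Delta_i .
\]
Given $\bar Y_i$, the coordinates of $H^\top\bar Y_{i+1}$ are independent centered Gaussian processes. On their interval of definition, the $j$-th has covariance $e^{-|t-t'|/2}V_{i,j}(t\wedge t')$. Hence $E[\varrho_{i+1}\mid\bar Y_i]\le\mathsf Q\varrho_i$, and
\[
0\le E\operatorname{Cov}(\varrho_{i+1}(t),\varrho_{i+1}(t')\mid\bar Y_i)\le\chi_i(t,t'):=2e^{-|t-t'|}\sum_jEV_{i,j}(t\wedge t')^2 .
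\]
The integral of $\chi_i$ is $\Delta_i$. Orthogonality of martingale increments and the bound on the products of the $\alpha_m$ give
\[
\Var W_{l,m}\le4S .
\]
We also have the pointwise inequality
\begin{equation}\label{tensor}
E[\varrho_{i+1}\otimes\varrho_{i+1}]\le(\mathsf Q\otimes\mathsf Q)E[\varrho_i\otimes\varrho_i]+\chi_i .
\end{equation}

Let $q_j$ be the squared $L^2$ norm of the density of $\sum_{i=0}^{j-1}\kappa^{-i}\mathsf e_i$, where the $\mathsf e_i$ are independent standard exponential variables. By the Plancherel theorem,
\begin{equation}\label{q}
q_j=\frac1{2\pi}\int_\R\prod_{i=0}^{j-1}\frac1{1+\kappa^{-2i}y^2}\dd y,\qquad q_1=\frac12 .
\end{equation}
The Minkowski inequality gives $\|\mathsf Q^jf\|^2\le q_j\|f\|_{L^1}^2$. Under the density $\chi_i/\Delta_i$, the difference $t-t'$ is distributed as the difference of two independent standard exponential variables. Therefore the integral of $(\mathsf Q\otimes\mathsf Q)^j\chi_i$ along the diagonal equals $q_{j+1}\Delta_i$. Iterating \eqref{tensor}, we obtain
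\[
E\|\mathsf Q\varrho_i\|^2\le q_{i+1}+\sum_{i'<i}q_{i-i'+1}\Delta_{i'} .
\]
As $\Delta_i\le4E\|\mathsf Q\varrho_i\|^2$, all $\Delta_i$ are finite. With $Q=q_1+\dots+q_{m-l}$, summation gives
\begin{equation}\label{renew}
\sum_{i<m-l}E\|\mathsf Q\varrho_i\|^2\le Q+(Q-q_1)S .
\end{equation}

(a) Keeping only the last two factors in \eqref{q}, we find $q_j\le\kappa^{j-1}/(2+2\kappa)$ for $j\ge2$. Thus $4(Q-q_1)\le2\kappa/(1-\kappa^2)$, which is less than $1$ because $\kappa<\sqrt2-1$. The inequality $S\le4Q+4(Q-q_1)S$ now bounds $S$.

(b) We have $\Delta_0\le4q_1=2$. Gaussian fourth moments and the properties of $H$ give
\[
\Delta_{i+1}\le4\sum_jE\int\bar Y_{i+1,j}^4\le12E\int\sum_j\Big(\sum_{j'}H_{jj'}^2V_{i,j'}\Big)^2\le\frac{24}nE\|\mathsf Q\varrho_i\|^2 .
\]
By \eqref{renew}, $S\le2+24n^{-1}Q(1+S)$. So $S\le5$ whenever $Q\le n/48$. The arithmetic--geometric mean inequality gives $\prod_{i<j}(1+\kappa^{-2i}y^2)\ge1+j\kappa^{1-j}y^2$. Hence $q_j\le\kappa^{(j-1)/2}/(2\sqrt j)$, and
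\[
Q\le\sqrt{m-l},\qquad Q\le\frac12\Big(1+\int_0^\infty\frac{e^{-vy/2}}{\sqrt y}\dd y\Big)\le\frac2{\sqrt v}.
\]
Either assumption in (b) therefore implies $Q\le n/48$.
\end{proof}

Because these bounds are uniform in the initial function, they also control logarithms.

\begin{lemma}\label{lem:log}
Suppose that $\Var W_{l,m}\le V$ for all $0\le l\le m\le N$ with $m-l\le N_0$ and all deterministic $Y_l\ne0$. Then $-E\log W_{l,m}\le4V(1+4V)$ for the same $l,m,Y_l$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the supremum of $-E\log W_{l,m}$ over these data. By Lemma \ref{lem:gauss}, $0\le\Lambda\le2N$. Let $\tau$ be the first $i\le m$ with $W_{l,i}<1/2$, and put $\tau=m$ if there is none. Lemma \ref{lem:gauss} gives
\begin{align*}
-E\log W_{l,\tau}&\le\sum_{i=l}^{m-1}E\big[1_{\{\tau>i\}}\Var(X_{i+1}\mid Y_i)\big]\\
&\le4\sum_{i=l}^{m-1}E\big[W_{l,i}^2\Var(X_{i+1}\mid Y_i)\big]=4\Var W_{l,m}\le4V .
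\end{align*}
The variable $W_{l,\tau}$ has mean $1$ and variance at most $V$. By the Cantelli inequality, $P(\tau<m)\le4V/(1+4V)$. The Markov property at $\tau$ now yields $\Lambda\le4V+\frac{4V}{1+4V}\Lambda$, which is the assertion.
\end{proof}

\begin{theorem}\label{th:ex}
There is an absolute constant $C_1$ with the following property. Let $0<v<1$ and $\Theta>1$, and assume one of the conditions
\begin{itemize}
\item[(a)] $n=1$ and $v>2-\sqrt2$;
\item[(b)] $v\ge10^4n^{-2}$;
\item[(c)] $\log\Theta>C_1n^{-2}$.
\end{itemize}
Then there is a smooth delay $r\ge1$ with $\dot r\le v$, of some period $\varpi$, for which \eqref{ex} has no entire solution. Moreover, every solution of an initial value problem satisfies
\[
P\Big(\int_{j\varpi}^{(j+1)\varpi}|x(t)|^2\dd t\ge e^{j/5}\Big)\to1\qquad\text{as }j\to\infty .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: growth of the chain.} In cases (a) and (b), Lemmas \ref{lem:var} and \ref{lem:log} bound $-E\log W_{0,N}$ uniformly in $N$ and $Y_0$. For arbitrary $v$ we have
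\[
-E\log W_{0,N}\le C_1Nn^{-2}+C .
\]
For $n\ge48$, this follows from the same lemmas by dividing the $N$ steps into groups of at most $\lfloor(n/48)^2\rfloor$. For $n<48$, it follows from the bound $2N$ given by Lemma \ref{lem:gauss}. That lemma also shows that $E\log X_{N+1}\ge-2$. By \eqref{len} and \eqref{step},
\[
E\log\frac{\|Y_{N+1}\|^2}{\|Y_0\|^2}\ge(N+1)\log\Theta-\log\big(1+(N+1)R\big)-\log2-2+E\log W_{0,N}.
\]
In each of the three cases, we can fix $N$ so that the right side is at least $1$ for all $Y_0\ne0$. We use the delay \eqref{delay} for this $N$.

The increments of $\log\|Y_m\|^2$ over successive periods have conditional mean at least $1$. Their conditional variances are bounded, by Lemma \ref{lem:gauss}. Let $l$ be a multiple of $N+1$, $j\ge1$, and $M=l+j(N+1)$. The Chebyshev inequality gives
\begin{equation}\label{grow}
P\big(\|T_M\cdots T_{l+1}y\|^2\le e^{j/2}\|y\|^2\big)\le C'/j\qquad\text{for all }y\ne0 .
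\end{equation}

\emph{Step 2: comparison with solutions.} Let $x$ solve \eqref{ex} from time $(l-1)D$ on, and put $x^{[m]}(t)=x(mD+t)$ for $0\le t\le L_m$. For $m\ge l$, variation of constants gives
\[
x^{[m]}=T_mx^{[m-1]}+h_m .
\]
Here $h_m(t)$ is the sum of $2\cdot\mathbf 1+e^{-t/2}(x(mD)-2\cdot\mathbf 1)$ and the part of the stochastic integral over $L_{m-1}/\kappa_m<s\le t$. The integrand of that part is $\F_{mD}$-measurable, since $\kappa_mL_m<D$. Hence, given $\F_{mD}$, the vector $T_mx^{[m-1]}$ is centered Gaussian and independent of $h_m$.

Let $\Phi$ be bounded, Lipschitz and nonincreasing on $[0,\infty)$. Put $F_m(y)=E\Phi(\|T_M\cdots T_{m+1}y\|)$, with $F_M(y)=\Phi(\|y\|)$. We claim that
\begin{equation}\label{shift}
EF_m(g+h)\le EF_m(g)
\end{equation}
for every centered Gaussian $g$ and every fixed $h$ in $L^2([0,L_m],\R^n)$. By the It\^o isometry, $F_m$ is Lipschitz. We may therefore assume that $g$ and $h$ lie in a finite-dimensional subspace. On this subspace, $T=T_M\cdots T_{m+1}$ is a random linear map, which we take independent of $g$. Given $T$, the sets $\{y:\|Ty\|\le a\}$ are closed, convex and symmetric. Lemma \ref{lem:and} proves \eqref{shift}.

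It follows that $EF_m(x^{[m]})\le EF_{m-1}(x^{[m-1]})$. Iterate this, and let $\Phi$ decrease to $1_{[0,a]}$. We obtain
\begin{equation}\label{comp}
P(\|x^{[M]}\|\le a)\le E\Big[P(\|T_M\cdots T_{l+1}y\|\le a)\big|_{y=x^{[l]}}\Big].
\end{equation}

\emph{Step 3: the starting value is not too small.} Since $L_{l-1}/\kappa_l=1$, the function $h_l$ has no stochastic integral term on $[0,1]$. The functions $1$ and $e^{-t/2}$ are linearly independent there. Hence $\|h_l\|\ge c$ for an absolute constant $c>0$, whatever the value of $x(lD)$.

Let $0<\eps^2\le c/2$. On the event $\|x^{[l-1]}\|\le\eps$, the inequality $\|x^{[l]}\|\le\eps^2$ forces $\|T_lx^{[l-1]}\|\ge c/2$. This has conditional probability at most $C'\eps^2$. On the complementary event, \eqref{shift} with $M=m=l$ and Lemma \ref{lem:gauss} bound the conditional probability of $\|x^{[l]}\|\le\eps^2$ by $C'\eps$. Therefore
\[
P(\|x^{[l]}\|\le\eps^2)\le C'\eps .
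\]
Take $\eps=e^{-j/16}$ for large $j$, and combine this with \eqref{grow} and \eqref{comp}:
\begin{equation}\label{final}
P\big(\|x^{[l+j(N+1)]}\|^2\le e^{j/4}\big)\le C'/j .
\end{equation}
The constant depends neither on $l$ nor on the solution. For fixed $l$, this proves the growth assertion. If $x$ were entire, we could take $l=-j(N+1)$ in \eqref{final} and let $j\to\infty$. Then $\|x^{[0]}\|=\infty$ almost surely, which contradicts the continuity of $x$.
\end{proof}

We can now collect the bounds. The function $\Theta^*(n,\cdot)$ is nonincreasing, and we define the critical speed by $v_c(n)=\inf\{v:\Theta^*(n,v)=1\}$.

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ such that, for all $n\ge1$ and $0<v<1$:
\begin{itemize}
\item[(i)] $1\le\Theta^*(n,v)\le1+C_0n^{-2}$;
\item[(ii)] $\Theta^*(n,v)=1$ if $v>2-\sqrt2$ or $v\ge10^4n^{-2}$;
\item[(iii)] $\Theta^*(n,v)\ge1+c_0n^{-2}$ if $v\le c_0n^{-2}$.
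\end{itemize}
In particular, $c_0n^{-2}\le v_c(n)\le\min\{2-\sqrt2,\,10^4n^{-2}\}$.
\end{theorem}
\begin{proof}
The networks of Theorem \ref{th:ex} satisfy $(H_1)$, $(H_2)$ and $(D_v)$, and they are not regular. Case (c) gives $\Theta^*\le e^{C_1/n^2}\le1+C_0n^{-2}$. Cases (a) and (b) give $\Theta^*\le1$ in (ii), where in case (a) we take $n$ uncoupled copies of the single neuron. The lower bounds are Theorems \ref{th:sub} and \ref{th:slow}.
\end{proof}

\begin{remark}
The examples have the structure required in \cite{src}: constant coefficients, the identity as activation function, and a smooth periodic delay with $\sup\dot r<1$. Thus, for every $n$, no existence theorem for that class can cover all networks without drift weights up to a noise bound larger than $\Theta=1$. This remains true if all moment and stability requirements are dropped from the conclusion.
\end{remark}

\begin{remark}
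Theorem \ref{th:slow} cannot hold with bounded $p$-th moments, $p\ge2$, in place of first moments. Indeed, let $x$ be an entire solution of \eqref{ex} that is bounded in mean square, for any bounded delay. By the It\^o isometry, $m=\inf_tE|x(t)|^2$ satisfies $m\ge4n+\Theta m$. This is impossible for $\Theta\ge1$.
\end{remark}

\section{Conclusion}

For networks coupled only through the noise, the smallness conditions of \cite{src} can be replaced by $\Theta<1$, with stability in first mean, and the constant $1$ is optimal. For a common delay, bounded below as in $(D_v)$ when $n\ge2$, the bound on $\dot r$ has an effect that the mean square criterion does not detect. Above a critical speed of order $n^{-2}$, that criterion is optimal even for the existence of an entire solution. For $v\le c_0n^{-2}$, it can be exceeded by an amount of order $n^{-2}$, uniformly in the length of the delay, and by no larger order.

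We have not determined the exact value of $v_c(n)$, even for $n=1$. The best constants for slow delays that differ between connections, for short delays when $n\ge2$, and under a two-sided bound on $\dot r$ also remain to be found.

\end{document}
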